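# Portfolios That Are Sparse for Every List of Candidate Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stock is relevant if it has non-zero weight in the minimal variance portfolio. Relevance, however, depends on which other stocks are listed as candidates. We ask which markets have few relevant stocks in every candidate list. Let $s$ be the largest number of relevant stocks over all lists. For any positive definite covariance matrix, we show that $\ell^{1-o(1)}\le s\le \ell$, where $\ell$ is the maximum leaf number of a rooted graph read from the inverse covariance matrix. No genericity, sign, or eigenvalue condition is imposed. For normal returns, we then show that all but $s^{2+o(1)}$ stocks lie on at most $2s-1$ Brownian bridges between the remaining stocks, however large the market is. The number $2s-1$ is sharp.

KEY WORDS: Brownian Bridge; Faithfulness; Linkage Condition; Maximum Leaf Number; Minimal Variance Portfolio

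## 1. INTRODUCTION

The minimal variance portfolio of Markowitz (1952) is much easier to estimate when most of its weights vanish. Lan, Wang and Tsai (2011) call a stock irrelevant if its weight is zero. In the spirit of mean-variance spanning (Huberman and Kandel, 1987), they characterize irrelevance by a linkage condition, under which certain regression coefficients sum to one. They then derive a BIC that identifies the relevant stocks consistently. Liao, Wang and Zhou (2025) develop inference for the same set.

Both papers take the list of candidate stocks as given, although that list is partly accidental. For example, Lan et al. (2011) remove 13 of their 100 assets because of missing values. Such omissions matter. In their simulation model with 90 stocks, omitting any one of the 15 relevant stocks makes all 75 irrelevant stocks relevant. If sparsity is to be a property of the market, it should survive changes of the list. This leads us to ask: *which markets have a sparse optimal portfolio for every candidate list?* Kolesár, Müller and Roelsgaard (2026) study a different fragility of sparsity, caused by reparametrizing a fixed set of regressors.

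The closest available results concern Gaussian elimination and graphical models. Omitting a stock amounts to an elimination step on the inverse covariance matrix, and the resulting zero pattern is known when no numerical cancellation occurs (Rose, Tarjan and Lueker, 1976). The absence of cancellation is called faithfulness. It holds for generic parameters (Lněnička and Matúš, 2007), for trees (Becker, Geiger and Meek, 2000), and under total positivity (Fallat et al., 2017); see Sadeghi (2017) for a characterization. These results cannot settle our question, because sparsity in every list is itself a large system of exact equations, whose solutions might lie in the exceptional set. Eigenvalue bounds do not help either, since a sparse optimal portfolio in a large market forces an ill-conditioned covariance matrix.

We therefore work with arbitrary positive definite matrices. We prove that cancellation can lower the largest number of relevant stocks only by a subpolynomial factor. This yields a structure theorem: a normal market that is sparse in every list consists of a bounded core and a few Brownian bridges.

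Section 2 introduces the linkage graph and states the results. Section 3 gives two examples, and Section 4 lists open questions. The proofs are in the Appendix.

## 2. SPARSITY IN EVERY CANDIDATE LIST

### 2.1. Candidate Lists and the Linkage Graph

Let $X=(X_1,\cdots,X_d)^\top$ be the returns of the stocks in $\mathcal S_F=\{1,\cdots,d\}$, with mean zero and positive definite covariance matrix $\Sigma$. A *candidate list* is a non-empty set $\mathcal U\subset\mathcal S_F$. Its optimal weights are proportional to $\Sigma_{(\mathcal U)}^{-1}\mathbf 1_{(\mathcal U)}$, where the subscript denotes a sub-matrix or sub-vector. Let $\mathcal S_0(\mathcal U)$ be the set of stocks with non-zero weight, and write $\mathcal S_0=\mathcal S_0(\mathcal S_F)$. We study
$$s=s(\Sigma)=\max_{\mathcal U}|\mathcal S_0(\mathcal U)|.$$
Equivalently, $s$ is the size of the largest list that contains no irrelevant stock.

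Put $\Omega=\Sigma^{-1}$. The regression of $X_i$ on all other returns has coefficients $-\Omega_{ij}/\Omega_{ii}$ (Stevens, 1998). They satisfy the linkage condition exactly when $(\Omega\mathbf 1)_i=0$. We define the *linkage graph* $G$ on $\{0\}\cup\mathcal S_F$ by joining two stocks $i$ and $j$ when $\Omega_{ij}\neq0$, and joining the root $0$ to each stock in $\mathcal S_0$. This graph is connected; see Appendix A.

For a vertex set $A$, let $N(A)$ be the set of its neighbors outside $A$, and define
$$\ell=\max\big\{|N(A)|:\ 0\in A,\ A\text{ is connected in }G\big\}.$$
Equivalently, $\ell$ is the largest number of non-root leaves in a spanning tree of $G$. The first theorem adapts the standard results on faithfulness to portfolios.

**Theorem 1.** *For every positive definite $\Sigma$, we have $s\le\ell$. Equality holds if $\Omega_{ij}\le0$ for $i\ne j$ and $\Omega\mathbf 1\ge0$. For a given $G$, equality also holds for almost all values of the non-zero numbers $\Omega_{ij}$ $(i<j)$ and $(\Omega\mathbf 1)_i$.*

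### 2.2. Arbitrary Covariance Matrices

Outside these cases, $s$ can be smaller than $\ell$; see Section 3.2. Our main result limits the gap.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $d$, every positive definite $\Sigma$, and every $0<\epsilon\le1$,*
$$s\ \ge\ (c\epsilon)^{2/\epsilon}\,\ell^{1-\epsilon}. \tag{2.1}$$
*In addition, $s\ge\sqrt\ell/2$.*

For $\ell\ge16$, the choice $\epsilon=(\log\log\ell/\log\ell)^{1/2}$ gives
$$\ell\exp\big\{-C\sqrt{\log\ell\,\log\log\ell}\big\}\ \le\ s\ \le\ \ell$$
with an absolute constant $C$. Hence, the zero patterns of $\Omega$ and $\Omega\mathbf 1$ determine a maximum over $2^d-1$ portfolios up to a subpolynomial factor.

**Remark 1.** It is essential that (2.1) does not involve the eigenvalues of $\Sigma$. Let $\omega_0$ and $\sigma^2$ be the optimal weight vector and variance of the full list. Because $\|\omega_0\|^2\ge1/|\mathcal S_0|$, the smallest eigenvalue is at most $|\mathcal S_0|\sigma^2$. Because $\mathbf 1^\top\Omega\mathbf 1=\sigma^{-2}$, the largest is at least $d\sigma^2$. Thus the condition number is at least $d/s$, which diverges in exactly the markets of interest.

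**Remark 2.** The proof applies to any positive definite matrix with a connected graph and a chosen root. Consider a non-singular normal vector with a connected concentration graph, and take the root as the response. Then its regression on some subset of the other variables has at least $(c\epsilon)^{2/\epsilon}\ell^{1-\epsilon}$ non-zero coefficients, whether or not the distribution is faithful.

**Remark 3.** For fixed $d$ and independent, identically distributed normal observations, Theorem 2 of Lan et al. (2011) applies to each list. The size of the largest portfolio selected by their BIC over all lists is therefore a consistent estimator of $s$.

### 2.3. Brownian Bridge Markets

Suppose that $X$ is normal. If $s=1$, then every pair of stocks contains an irrelevant one, which means that $\Sigma_{ij}=\min(\Sigma_{ii},\Sigma_{jj})$. The returns are then the values of a single Brownian motion. A version of this conclusion holds for every $s$.

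We call the stocks $j_1,\cdots,j_m$ a *bridge* with end stocks $a$ and $b$ (possibly equal) if
$$X_{j_i}=\Big(1-\frac{\tau_i}{T}\Big)X_a+\frac{\tau_i}{T}X_b+B(\tau_i),\qquad 0<\tau_1<\cdots<\tau_m<T, \tag{2.2}$$
where $B$ is a standard Brownian bridge on $[0,T]$, independent of the returns of all other stocks. The parameter $\tau$ indexes stocks, not dates. A *decomposition* partitions $\mathcal S_F$ into a *core* and a number of bridges whose end stocks belong to the core. The same interpolation is used to define Gaussian free fields on metric graphs (Lupu, 2016).

**Theorem 3.** *Assume that $X$ is normal with positive definite $\Sigma$. For $\epsilon>0$, let $C_\epsilon$ denote a constant depending only on $\epsilon$.*

*(a) There is a decomposition with at most $14\ell$ core stocks and at most $4\ell$ bridges, and both numbers are at most $C_\epsilon s^{1+\epsilon}$. Conversely, a decomposition with $d_1$ core stocks and $d_2$ bridges implies $s\le d_1+2d_2$.*

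*(b) There is a decomposition with at most $2s-1$ bridges and at most $1500\,\ell^2\le C_\epsilon s^{2+\epsilon}$ core stocks.*

*(c) For every $s\ge1$, the number $2s-1$ cannot be lowered if the size of the core is to be bounded in terms of $s$.*

None of these bounds depends on $d$. In a large normal market with bounded $s$, all but a bounded number of stocks are therefore mixtures of at most two other stocks plus independent noise.

## 3. EXAMPLES

### 3.1. A Market That Is Sparse Only for Some Lists

In the simulation of Lan et al. (2011), the first $d_0$ stocks are relevant, and $X_i=d_0^{-1}\sum_{j\le d_0}X_j+0.1\,\varepsilon_i$ for $i>d_0$, with independent standard normal errors. Hence $\Omega_{ij}=-100/d_0$ for $j\le d_0<i$. After a relevant stock $j$ is omitted, (A.1) shows that the weight of stock $i$ is proportional to $-\Omega_{ij}(\Omega\mathbf 1)_j/\Omega_{jj}\neq0$. Thus one omission makes all $d-d_0$ irrelevant stocks relevant.

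### 3.2. A Market with Cancellation

Let $\mathrm{var}(X_1)=1/2$, $\mathrm{cov}(X_1,X_2)=1$ and $\mathrm{var}(X_2)=3$. Let $X_3$ and $X_4$ equal $X_1$ plus independent standard normal errors. The edges of $G$ are $01$, $02$, $12$, $13$ and $14$, so $\ell=3$.

Stocks 3 and 4 are irrelevant in any list containing stock 1. The list $\{2,3,4\}$ has optimal weights $(0,1/2,1/2)$. Hence $s=2$. Taking $n$ independent copies gives $s=2n$ and $\ell=3n$, so cancellation can remove a fixed fraction of the relevant stocks for arbitrarily large $\ell$.

## 4. CONCLUSIONS

Sparsity of the optimal portfolio in every candidate list is a strong structural restriction, and numerical cancellation offers little escape from it. Outside the markets of Theorem 3, a sparsity assumption must be justified for the particular list in use.

Three questions remain open. The first is whether $s\ge c\ell$ holds with an absolute constant; Section 3.2 shows that this constant could not exceed $2/3$. The second concerns approximate sparsity, since our results count exact zeros and do not bound the sizes of the weights. The third is to describe the markets that are sparse for most lists rather than for all.

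## APPENDIX: TECHNICAL DETAILS

### Appendix A. The Proof of Theorem 1

Define a symmetric matrix $K$ on $\{0\}\cup\mathcal S_F$ by
$$K_{ij}=\Omega_{ij},\qquad K_{0j}=-(\Omega\mathbf 1)_j,\qquad K_{00}=1+\mathbf 1^\top\Omega\mathbf 1 .$$
This is the inverse covariance matrix of $(\xi,X+\xi\mathbf 1)$, where $\xi$ has unit variance and is independent of $X$. Thus $K$ is positive definite, and its non-zero off-diagonal entries are the edges of $G$. If a component of $G$ did not contain $0$, its indicator vector $x$ would satisfy $Kx=0$. Hence $G$ is connected.

To *eliminate* a stock $j$ is to remove it and make the replacement
$$K_{ab}\ \leftarrow\ K_{ab}-K_{aj}K_{jb}/K_{jj}. \tag{A.1}$$
Elimination corresponds to marginalization. Eliminating $E=\mathcal S_F\setminus\mathcal U$ therefore produces the matrix built in the same way from $\Sigma_{(\mathcal U)}$. Accordingly, $j\in\mathcal U$ is relevant in $\mathcal U$ if and only if
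$$K_{0j}-K_{0E}K_{EE}^{-1}K_{Ej}\neq0. \tag{A.2}$$
Let $A$ be the component of $0$ in the subgraph on $E\cup\{0\}$. The left side of (A.2) vanishes unless $j\in N(A)$, which proves $s\le\ell$.

Now let $A$ attain $\ell$, and put $E=A\setminus\{0\}$. If all off-diagonal entries of $K$ are non-positive, then $K_{EE}^{-1}$ is entrywise positive on each component of $E$. Hence (A.2) holds for every $j\in N(A)$.

Finally, the entries of $K$ on the edges determine $\Omega$, because each stock's row of $K$ sums to zero. They range over an open set that contains all negative choices. For $j\in N(A)$, the left side of (A.2) is a rational function of these entries that is not identically zero. It is thus non-zero almost everywhere. $\square$

### Appendix B. The Proof of Theorem 2

To *discard* a stock is to delete its row and column. A discarded stock stays in the candidate list, but we no longer track it. Adjacency always refers to the current matrix.

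A *state* is a matrix obtained from $K$ by eliminations and discards, together with a partition of its vertices into *terminals* and *observers*. We require that the terminal set $Z$ contains $0$ and is connected, and that each observer $v$ has a non-zero *profile* $(K_{vz})_{z\in Z}$. We write $k=|Z|$, $h=k-1$, and $W$ for the number of observers.

By the definition of $\ell$, some state has $W=\ell$. By (A.2), any state with $Z=\{0\}$ has $W\le s$. Our task is to remove the non-root terminals while retaining many observers.

**Lemma 1.** *Let $P$ be positive definite, let the vector $a$ have no zero entry, and let $j$ minimize $a_j^2/P_{jj}$. Then $a_v-P_{vj}a_j/P_{jj}\ne0$ for all $v\neq j$.*

*Proof.* Otherwise $a_v^2/P_{vv}=\{P_{vj}^2/(P_{vv}P_{jj})\}\,a_j^2/P_{jj}<a_j^2/P_{jj}$. $\square$

For a terminal $y\ne0$, let $P$ be the sub-matrix on $Z\setminus\{y\}$, and let $g=(K_{zy})_{z\in Z\setminus\{y\}}$. Note that $g\neq0$. The next lemma is a form of the singleton-transitivity of normal distributions (see Sadeghi, 2017).

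**Lemma 2.** *The graph of $P-\lambda gg^\top$ is disconnected for at most one real $\lambda$.*

*Proof.* For every $\lambda$, each component meets the support of $g$, since $Z$ is connected. Suppose the graph is disconnected at $\lambda_0$. If $a$ and $b$ lie in that support and in different components at $\lambda_0$, their entry at $\lambda\ne\lambda_0$ is $(\lambda_0-\lambda)g_ag_b\neq0$. Thus the whole support lies in one component at $\lambda$. $\square$

To *drop* $y$ is to eliminate it if it is a cut vertex of $Z$, and to discard it otherwise. By Lemma 2, the remaining terminals stay connected. The rows of vertices not adjacent to $y$ are unchanged.

Let $C(y)$ be the set of observers whose only terminal neighbor is $y$; we call them *private* to $y$. Let $D(y)$ be the set of observers whose profile is proportional to $(K_{yz})_{z\in Z}$. Such a profile has at least two non-zero entries, and different rows of a positive definite matrix are not proportional. Hence all the sets $C(y)$ and $D(y)$ are pairwise disjoint.

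**Lemma 3.** *For each terminal $y\neq0$, there is a state with terminal set $Z\setminus\{y\}$ and at least $W-\min\big[|C(y)|,\{|C(y)|+|D(y)|\}/2\big]$ observers.*

*Proof.* Write $C=C(y)$ and $D=D(y)$, and consider two moves. The first makes $y$ an observer and discards $C$, with a net loss of $|C|-1$ observers. The second eliminates $y$ and discards $D$, with a loss of $|D|$. Both leave all remaining profiles non-zero. By Lemma 2, at most one of them disconnects the terminals.

A disconnecting move can be repaired at the cost of one observer, provided that some profile has the form $a_vg$ with $a_v\ne0$. Among all such observers, choose $j$ by Lemma 1 and eliminate it. The others of this form keep non-zero profiles. Every other profile changes by a multiple of $g$, so it also stays non-zero. The terminal matrix changes by a non-zero multiple of $gg^\top$, so it becomes connected by Lemma 2.

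After the first move, $y$ has a profile of the required form. After the second, every member of $C$ does. If the second move keeps the terminals connected, we can therefore lose at most $\min(|C|,|D|)$. Otherwise the first move keeps them connected, and we lose at most $\min(|C|-1,|D|+1)$; when $C$ is empty, the first move attains this minimum. Both bounds imply the claim. $\square$

STEP 1. *The square-root bound.* Start from a state with $W=\ell$. While $h>\ell$, some $y$ has $C(y)=D(y)=\emptyset$. We remove it without loss by Lemma 3, and discard any surplus observer. We thus reach a state with $W=\ell$ and $h=h_0\le\ell$.

In any state with $h\ge1$, some $y$ has $|C(y)|+|D(y)|\le W/h$. Removing it leaves at least $W\{1-1/(2h)\}\ge W(1-1/h)^{1/2}$ observers. Consequently, for each $1\le h\le h_0$, there is a state with
$$W\ge\sqrt{\ell h}. \tag{A.3}$$
One more removal from $h=1$ gives $s\ge\sqrt\ell/2$. If $h_0=0$, then $s\ge\ell$.

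STEP 2. *An extremal state.* Fix $\epsilon$, and put
$$M=\lceil1/\epsilon\rceil+3,\qquad L=8M/\epsilon,\qquad\theta=(\epsilon/44)^{1/\epsilon},\qquad\Lambda=1/(\theta\epsilon).$$
Because $(M-1)^\epsilon\ge1+\epsilon$, we have $(M-1)^{1+\epsilon}\ge M$. Since $s\ge1$, we may assume $\ell\ge4L^2$.

Call a state *admissible* if $W\ge Lk$, and put $\Phi=W/k^\epsilon$. Let $h^*=\lfloor\ell/(4L^2)\rfloor$. If $h_0\ge h^*$, then (A.3) at $h=h^*$ gives $W\ge2Lh^*\ge Lk\ge\ell/(4L)$. If $h_0<h^*$, the state with $h=h_0$ and $W=\ell$ is admissible. In both cases $k\le\ell$, so some admissible state has
$$\Phi\ge\ell^{1-\epsilon}/(4L). \tag{A.4}$$

There are finitely many states. Fix an admissible one that maximizes $\Phi$. If $k=1$, then $s\ge\Phi$ and we are done. So assume $k\ge2$. This state has two properties.

*(i) Every terminal $y\ne0$ has $|C(y)|\ge\epsilon W/k$.*

Otherwise, Lemma 3 gives a state with $k-1$ terminals and more than $W(1-\epsilon/k)\ge W(1-1/k)^\epsilon$ observers. That state is admissible and has a larger $\Phi$.

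*(ii) If $Y$ is a set of $j\le k$ observers, then the set $R$ of observers adjacent to $Y$ has $|R|\le11W(j/k)^\epsilon$.*

To see this, let $j\ge1$ and start from $A=\{0\}$. Repeatedly add to $A$ a shortest path from $A$ to $Y\setminus A$, until $Y\subset A$. On each added path, only the first two and the last three new vertices can lie within distance two of $Y$. Let $A'$ consist of $0$ and all vertices of $A$ within distance two of $Y$. Then $|A'|\le5j+1\le6j$.

Take $A$ as the terminals and $R\setminus A$ as the observers, and discard everything else. Next drop the vertices of $A\setminus A'$ one at a time. None of them is adjacent to $R$, so the rows of $R$ do not change. We obtain a state with at most $6j$ terminals and $W'\ge|R|-5j$ observers.

If this state is not admissible, then $W'<6jL\le6Wj/k$. If it is admissible, then $W'\le W(6j/k)^\epsilon$ by maximality. Since $5j\le5Wj/k$, property (ii) follows.

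STEP 3. *Separating the private observers.* Let $m=\lceil\epsilon W/k\rceil\ge8M$. By (i), we can form a pool containing $m$ private observers of each non-root terminal. Its size is $hm\ge\epsilon W/2$.

As long as some observer has more than $W/(\theta k)$ neighbors in the pool, remove those neighbors from the pool. This happens fewer than $\theta k$ times. By (ii), at most $11W\theta^\epsilon=\epsilon W/4$ members are removed. The pool now has at least $hm/2$ members, and every observer has at most $\Lambda m$ neighbors in it.

We next select $n=\lceil h/(8M\Lambda)\rceil$ terminals in turn, and give each of them $M$ pool members called its *switches*. Before any selection, fewer than $hm/8$ pool members are adjacent to earlier switches, and fewer than $hm/8$ belong to terminals already selected. Thus some unselected terminal $y$ has a set $F_y$ of at least $m/4\ge2M$ pool members, none adjacent to an earlier switch.

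Choose the first switch of $y$ from $F_y$ by Lemma 1, with $a=(K_{vy})_{v\in F_y}$. Choose each later switch in the same way, in the matrix that results from eliminating its predecessors. These eliminations serve only to fix the order and are not yet carried out. Let $H_y$ be the rest of $F_y$, so that $|H_y|\ge m/8$. By Lemma 1, for $0\le r\le M$, eliminating the first $r$ switches leaves every other member of $F_y$ private to $y$. It also changes $K_{yy}$ to a value $\kappa_r$, where $\kappa_0>\kappa_1>\cdots>\kappa_M>0$.

Now keep each selected terminal independently with probability $q=1/(16M\Lambda)$. From each kept $H_y$, remove the members adjacent to a switch of another kept terminal. The expected total size of the kept sets is at least
$$qnm/8-q^2nM\Lambda m=qnm/16 .$$
Hence some outcome has
$$W^*=\sum_{y\text{ kept}}|H_y|\ \ge\ \frac{\epsilon W}{4096M^2\Lambda^2}. \tag{A.5}$$

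Discard all observers except these sets and the switches of the kept terminals. Drop the other non-root terminals, which does not change the row of any remaining observer. A switch of $y$ is now adjacent only to $y$, to other switches of $y$, and to members of $H_y$.

STEP 4. *Eliminating the terminals.* We maintain a partition of the observers other than switches into *bundles*, within each of which all profiles are proportional. Initially, the bundles are the sets $H_y$.

Process the non-root terminals one at a time. At $y$, option $r\in\{0,\cdots,M\}$ eliminates the first $r$ switches of $y$, discards its other switches, and then eliminates $y$. For an unprocessed terminal $y'$, the rows of its switches and of $H_{y'}$ do not change. Hence the properties from Step 3 persist. By Lemma 2, we can fix $M$ options that keep the terminals connected.

Write a profile as $(a,b)$, where $a$ is its entry at $y$ after the switches have been treated. Option $r$ turns it into
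$$b-(a/\kappa_r)\,g. \tag{A.6}$$
On $H_y$, we have $b=0$ and $a\ne0$, so $H_y$ survives as a bundle. On any other bundle, $a$ and $b$ do not depend on $r$. Such a bundle therefore vanishes under at most one option. If it does, its profiles become non-zero multiples of $g$ under every other option. The bundles $H_{y'}$ of unprocessed terminals have $a=0$ and do not vanish.

Let $x_1\le\cdots\le x_M$ be the numbers of observers that vanish under our $M$ options. Choose the option corresponding to $x_1$ and discard those observers. Merge the bundles counted in $x_2,\cdots,x_M$ into one, which is allowed because their profiles are now proportional.

With $p=1+\epsilon$, the function $(\sum_{i\ge2}x_i)^p-\sum_{i\ge2}x_i^p$ is non-decreasing in each $x_i$. It is therefore at least $\{(M-1)^p-(M-1)\}x_1^p\ge x_1^p$. It follows that the sum of the $p$th powers of the bundle sizes never decreases.

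At the end, $Z=\{0\}$. By Hölder's inequality,
$$s\ \ge\ \Big(\sum_y|H_y|^p\Big)^{1/p}\ \ge\ W^*k^{-\epsilon}.$$
Combining this with (A.4) and (A.5), we obtain
$$s\ \ge\ \frac{\epsilon\,\ell^{1-\epsilon}}{16384\,LM^2\Lambda^2}.$$
Since $M\le5/\epsilon$ and $\epsilon\ge e^{-1/\epsilon}$, this implies (2.1). $\square$

### Appendix C. The Proof of Theorem 3

Give the edge $ij$ the weight $w_{ij}=-K_{ij}$. Each stock's row of $K$ sums to zero. Evaluating the quadratic form of $K$ at the indicator of a non-empty set $I\subset\mathcal S_F$ therefore gives
$$\sum_{i\in I,\ j\notin I}w_{ij}>0, \tag{A.7}$$
where $j$ may be the root.

Call a stock *plain* if it has degree two, is not adjacent to $0$, and both of its edges have positive weight. Consider a path of plain stocks $j_1,\cdots,j_m$ with outer neighbors $j_0$ and $j_{m+1}$. Given all other returns, its density is proportional to
$$\exp\Big\{-\frac12\sum_{i=0}^mw_{j_ij_{i+1}}(x_{j_{i+1}}-x_{j_i})^2\Big\}.$$
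This is (2.2), with successive increments of $\tau$ equal to $1/w_{j_ij_{i+1}}$. Conversely, (2.2) yields a conditional density of this form. Thus the stocks of any bridge form a path in $G$, have degree at most two, and are not adjacent to $0$.

PART (a). The bounds in terms of $s$ follow from Theorem 2. For the converse, a connected set $A\ni0$ can meet a bridge only in an initial and a final segment. Hence $N(A)$ contains at most two stocks of each bridge, and $s\le\ell\le d_1+2d_2$.

The existence claim rests on the known fact that graphs with small leaf number consist mostly of paths (Kleitman and West, 1991). We give a short argument. Take a spanning tree with the largest total number of leaves, which is at most $\ell+1$. It has at most $2\ell$ vertices whose tree degree is not two, and they are joined by at most $2\ell-1$ paths. Mark all vertices within tree distance two of these vertices. At most $2\ell+4(2\ell-1)$ vertices are marked.

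An unmarked vertex $v$ has no non-tree edge $vx$. Otherwise, let the tree path to $x$ begin with $v,v_1,v_2$. Replacing $v_1v_2$ by $vx$ would increase the number of leaves.

Now also mark $0$ and its neighbors. This adds at most two stocks and splits at most one path. There are then at most $10\ell$ marked stocks, and the others form at most $2\ell$ paths of degree-two vertices. By (A.7), any two edges incident to such a path have positive total weight, so at most one is negative. Mark the ends of that edge as well. At most $14\ell$ stocks are marked, and the others form at most $4\ell$ paths of plain stocks. The marked stocks are the core.

PART (b). The components of the set of plain stocks are bridges. By (a), there are at most $18\ell$ of them, and at most $14\ell$ stocks are not plain. Call such a bridge *long* if it has at least $80\ell$ stocks. Put every stock outside the long bridges in the core, whose size is then at most $1500\ell^2$. It remains to show that the number $b$ of long bridges is at most $2s-1$. We may assume $b\ge1$.

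Form a connected multigraph $Q$. Its edges are the long bridges, and its *nodes* are the components of $G$ left after deleting them. Let $\gamma$ be the number of edges outside a spanning tree of $Q$, so that $b-\gamma$ nodes do not contain the root. Among these nodes, let $n_1$ count those of degree one in $Q$. Let $n_2$ count those of degree two that contain a vertex of degree at least three in $G$. Let $n_2'$ count the other nodes of degree two.

A node of the last kind is a path that contains a negative edge. By (A.7), deleting all negative edges leaves $G$ connected. Hence $Q$ stays connected when all these nodes are split in two, which gives $n_2'\le\gamma$. Summing degrees in $Q$, we have
$$2b\ \ge\ 1+3(b-\gamma)-2n_1-n_2-n_2' ,$$
and therefore $b\le2(2\gamma+n_1+n_2)-1$. It suffices to prove
$$s\ \ge\ 2\gamma+n_1+n_2. \tag{A.8}$$

Fix a spanning tree of $Q$. Discard a middle stock of each long bridge outside this tree, and discard the $n_1$ nodes of degree one. The graph stays connected. These bridges become $2\gamma+n_1$ pendant paths, which we call *tails*. Each tail has at least $40\ell-1$ stocks.

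Consider one of the $n_2$ nodes, with outer neighbors $u$ and $u'$. Take a shortest path from $u$ to $u'$ through the node. Because the node contains a vertex of degree at least three, one of its vertices lies off the path and is adjacent to it. Treat the path as the terminal set and this vertex as the only observer, and discard the rest of the node.

The proof of Lemma 3 does not require the root to be a terminal, and with one observer it permits no loss. Apply it to each interior vertex of the path, discarding surplus observers. Then $u$ and $u'$ are adjacent, and a single stock of the node remains, adjacent to at least one of them. Only entries indexed by the node, $u$ and $u'$ have changed.

Do this in all $n_2$ nodes, and take the remaining stock of each as an observer. Set aside each tail beyond its first vertex, and let all other vertices be terminals. Drop the non-root terminals that lie in nodes; none is adjacent to an observer.

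Next consider a vertex $x$ of a long bridge that has not become a tail. It separates the root from the first vertex of some tail, and this separation persists under eliminations and discards of other vertices. Thus $x$ is a cut vertex with terminal neighbors on both sides. Each observer lies on one side only, so $D(x)=\emptyset$. We can therefore eliminate all such $x$ in turn without losing an observer or disconnecting the terminals.

The non-root terminals are now the first vertices of the tails, and we process them one at a time. At $y$, option $r$ eliminates the next $r$ stocks of the tail, makes the following stock an observer, discards the rest of the tail, and eliminates $y$. There are at least $40\ell-2$ options, and they give distinct values $\kappa_r$ of $K_{yy}$.

The new observer is private to $y$, so it survives the elimination of $y$. By (A.6), each earlier observer rules out at most one option, and there are fewer than $2\gamma+n_1+n_2\le2b\le36\ell$ of them. By Lemma 2, connectivity rules out at most one more. Hence some option loses nothing. We finish with $Z=\{0\}$ and $2\gamma+n_1+n_2$ observers, which proves (A.8).

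PART (c). Take a tree whose root has degree one, with $s$ other leaves and $s-1$ vertices of degree three. Insert $n$ vertices into each of its $2s-1$ edges, and give all edges weight one. This defines a positive definite $\Omega$, and Theorem 1 gives $s(\Sigma)=\ell=s$. A bridge contains no vertex of degree three, so it lies within a single subdivided edge. Any decomposition with at most $2s-2$ bridges therefore has at least $n$ core stocks, and $n$ is arbitrary. $\square$
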